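# Limits of Adaptive Sampling for the Nyström Method

Claude

*Autonomous unpublished manuscript*

## Abstract

The rank-$k$ Nyström method approximates an $n\times n$ kernel matrix from $l$ landmarks by truncating their $l\times l$ kernel matrix to rank $k$. Adaptive sampling aims to improve it by choosing informative landmarks. We prove a limit on this approach for the Gaussian kernel, with fixed bandwidth, dimension and $k$, and with data drawn from a density bounded below on a convex body. Unless the data distribution is the equilibrium measure of that body, there is a $c>0$ such that, with high probability and for $1/c\le l\le cn$, *every* set of $l$ landmarks in the body has one of two defects. Either its rank-$k$ Frobenius error exceeds the optimum by $cn$, or its untruncated error exceeds the best rank-$l$ error by a factor $\exp(cl^{1/d})$ in dimension $d$. The exponent $1/d$ cannot be increased. With one column selected per iteration, the first defect occurs for incomplete Cholesky, randomly pivoted Cholesky and adaptive-full sampling. It also occurs for the adaptive-partial method of Kumar, Mohri and Talwalkar: in every dimension when its inner rank is fixed, and for bounded densities on an interval when that rank is half the sample size.

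**Keywords:** Nyström method, adaptive sampling, lower bounds, leverage scores, equilibrium measure

## 1. Introduction

Kernel matrices in large learning problems are often replaced by low-rank approximations built from a few columns. The Nyström method (Williams and Seeger, 2000) is the standard construction, and its accuracy depends on how the columns are chosen. Kumar, Mohri and Talwalkar (2012) proved that, under uniform sampling, its rank-$k$ Frobenius error exceeds the optimum by $O(n(k/l)^{1/4})$. They also compared several adaptive schemes and proposed one of their own, *adaptive-partial*.

Their theory does not cover the adaptive schemes, and their experiments show a reversal. Adaptivity often helps for small samples but can lose badly for larger ones. With an RBF kernel on the abalone data and 20% of the columns, their Table 2 reports a relative accuracy of 80.8 for uniform sampling. The figures for adaptive-full, adaptive-partial and incomplete Cholesky are 62.4, 44.4 and 41.2. This raises the question of how much better than uniform a set of landmarks can be while the rank-$k$ approximation still converges to the optimum. We answer it for the Gaussian kernel of fixed bandwidth on a convex body in $\mathbb R^d$, for data with a density bounded below, as $l\to\infty$ and $l/n\to0$.

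We first characterize convergence. For any single fixed $k$, the excess Frobenius error is $o(n)$ if and only if the distribution of the landmarks tends to the data distribution $\mu$. No eigengap is assumed.

We then study landmarks whose span is nearly optimal. A deterministic inequality shows that they must be distributed like the leverage scores. These converge to the *equilibrium measure* $\omega$ of the domain, which does not depend on $\mu$. When $\mu\ne\omega$, every convergent scheme therefore loses a factor $\exp(cl^{1/d})$ in its untruncated error, whatever its computational cost. An example shows that the exponent is sharp.

Lastly, we analyze the adaptive algorithms themselves, run with one column per iteration. The landmarks of incomplete Cholesky, randomly pivoted Cholesky and adaptive-full converge to $\omega$, so for $\mu\neq\omega$ their excess error remains of order $n$. We prove the same error floor for adaptive-partial with a fixed inner rank. For the variant used in the experiments of Kumar et al., we prove it in dimension one for bounded densities. Thus their guarantee cannot be extended to any of these methods, even at a slower rate.

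Section 2 fixes the setting and reviews earlier work. Sections 3 and 4 establish the two necessary conditions and the lower bound. Section 5 treats the adaptive algorithms.

## 2. Preliminaries

Let $\Omega\subset\mathbb R^d$ be a compact convex set with nonempty interior, contained in the ball of radius $R\ge1$ about the origin. Let $K(x,y)=e^{-|x-y|^2/2}$; other bandwidths amount to rescaling $\Omega$. Distinct points $x_1,\dots,x_n\in\Omega$ define a kernel matrix $\mathbf K$ with eigenvalues $n\lambda_1\ge\dots\ge n\lambda_n>0$ and best rank-$k$ approximation $\mathbf K_k$. We put $\lambda_j=0$ for $j>n$.

The spectral, Frobenius and trace norms are $\|\cdot\|_2\le\|\cdot\|_F\le\|\cdot\|_*$, and $\|f\|_\Omega=\sup_\Omega|f|$. The space $\mathcal P_m$ of polynomials of degree at most $m$ has dimension $N_m=\binom{m+d}{d}$. We write $\nu_S$ for the uniform probability measure on a finite set $S$, $\mu_n$ for that on the data, and $\nu(g)=\int g\,d\nu$. Convergence of measures is weak convergence, and distances between them are in the bounded Lipschitz metric.

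### 2.1 Nyström Method

A landmark set is any $S\subset\Omega$ of $l$ distinct points, not necessarily data points. With $\mathbf C=[K(x_i,y)]_{i\le n,\,y\in S}$ and $\mathbf W=\mathbf W_S=[K(y,y')]_{y,y'\in S}$, the untruncated and rank-$k$ approximations are
$$\widetilde{\mathbf K}_S=\mathbf C\mathbf W^{-1}\mathbf C^\top,\qquad \widetilde{\mathbf K}_{S,k}=\mathbf C\mathbf W_k^+\mathbf C^\top .$$
Here $\mathbf W_k$ is any best rank-$k$ approximation of $\mathbf W$. The normalized excess error is
$$\Delta_k(S)=\tfrac1n\big(\|\mathbf K-\widetilde{\mathbf K}_{S,k}\|_F-\|\mathbf K-\mathbf K_k\|_F\big).$$

We use the Fock space $\mathcal F$ of real power series $f=\sum c_\alpha z^\alpha$ with $\|f\|^2=\sum\alpha!\,c_\alpha^2<\infty$ (Bargmann, 1961). Its elements are entire and satisfy $|f(z)|\le e^{|z|^2/2}\|f\|$. Put $w(x)=e^{-|x|^2/2}$ and $\phi(x)=w(x)e^{\langle x,\cdot\rangle}$. Then
$$\langle f,\phi(x)\rangle=w(x)f(x),\qquad\langle\phi(x),\phi(y)\rangle=K(x,y).$$
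The derivative $\partial_a$ is adjoint to multiplication by $z_a$, so $\|z_af\|^2=\|\partial_af\|^2+\|f\|^2$.

Define $X:\mathcal F\to\mathbb R^n$ by $(Xf)_i=w(x_i)f(x_i)/\sqrt n$, and let $\Sigma_\nu=\int\phi\phi^\top d\nu$. The map $\nu\mapsto\Sigma_\nu$ is continuous in trace norm. Let $P_S$ be the orthogonal projector onto $\mathcal E_S=\operatorname{span}\phi(S)$, whose orthogonal complement consists of the functions vanishing on $S$. Let $P_{S,k}$ project onto the $k$ leading eigenvectors of $\Sigma_{\nu_S}$ that correspond to $\mathbf W_k$. Then
$$\mathbf K=nXX^*,\qquad\widetilde{\mathbf K}_S=nXP_SX^*,\qquad\widetilde{\mathbf K}_{S,k}=nXP_{S,k}X^* .$$
In the expansion $\mathbf K/n=\sum_\alpha(Xz^\alpha)(Xz^\alpha)^\top/\alpha!$, the terms with $|\alpha|\ge j$ have total trace at most $R^{2j}/j!$. Hence
$$\sum_{i>N_{j-1}}\lambda_i\le R^{2j}/j!.\tag{1}$$

### 2.2 Data Model

Throughout, $\mu$ is a probability measure on $\Omega$ with a density bounded below by a positive constant. A data set is *typical* if, for every $m$ with $N_m\le n$,
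$$\sup_{p\in\mathcal P_m}|\mu_n(p>0)-\mu(p>0)|\le C_0\sqrt{N_m/n}+n^{-1/4}.$$
The sets $\{p>0\}$ have VC dimension at most $N_m$. For a suitable absolute constant $C_0$, the VC and McDiarmid inequalities show that an i.i.d. sample from $\mu$ is typical with probability at least $1-ne^{-2\sqrt n}$ (see Devroye and Lugosi, 2001).

An *admissible sequence* is a sequence of typical data sets and integers $l$ with $l\to\infty$ and $l/n\to0$. Along it $\mu_n\to\mu$, by the condition on half-spaces. All limits below are taken along admissible sequences. Constants may depend on $\Omega$, $\mu$ and any fixed ranks.

Let $\omega$ be the equilibrium measure of $\Omega$ in the sense of pluripotential theory. It is a probability measure on $\Omega$ that gives no mass to the zero set of a nonzero entire function. On $[-b,b]$ it is the arcsine law $dx/(\pi\sqrt{b^2-x^2})$, and on a box it is a product of arcsine laws. On the unit ball its density is proportional to $(1-|x|^2)^{-1/2}$. On these domains, $\mu\ne\omega$ for every bounded density.

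For a set $T$ of $N_m$ points, let $\mathrm{VDM}(T)=|\det[y^\alpha]_{y\in T,|\alpha|\le m}|$, and let $\mathrm{VDM}_m$ be its maximum over $T\subset\Omega$. We use the following result of Berman, Boucksom and Witt Nyström (2011); see also Theorem 7 of Bloom et al. (2012).

**Theorem 1** *If $m\to\infty$ and sets $T\subset\Omega$ of size $N_m$ satisfy $\mathrm{VDM}(T)\ge e^{-o(mN_m)}\mathrm{VDM}_m$, then $\nu_T\to\omega$.*

### 2.3 Related Work

Upper bounds for fixed sampling distributions were given by Drineas and Mahoney (2005), Kumar et al. (2012) and Gittens and Mahoney (2016). Wang and Zhang (2013) constructed matrices with bounded entries on which every choice of columns has Frobenius error at least of order $n\sqrt k/l$. That bound is $o(n)$, so it does not rule out convergence. Adaptive-full is due to Deshpande et al. (2006). Chen et al. (2025) analyzed randomly pivoted Cholesky, related it to adaptive-full, and gave examples that defeat uniform and greedy selection.

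It is known that truncating $\mathbf W$ can be inferior to truncating $\widetilde{\mathbf K}_S$ (Tropp et al., 2017; Pourkamali-Anaraki and Becker, 2019), and that nonuniform landmarks call for weights (Zhang and Kwok, 2009). Our error floors concern the unweighted method studied by Kumar et al., and give a reason to use these modifications.

Platte and Driscoll (2005) applied potential theory to Gaussian interpolation in one dimension. Berman et al. (2011) proved equidistribution for stable polynomial interpolation nodes and for greedily chosen ones. Our hypothesis is a small approximation error, which allows landmarks to coalesce and gives no stability. The comparison with leverage scores in Section 4 is in the spirit of Landau's (1967) density theorem. The determinant estimates in Section 5 follow the usual analysis of Leja points (see Bloom et al., 2012) and the link between adaptive and volume sampling (Deshpande and Vempala, 2006). To our knowledge, the characterization in Theorem 2, the lower bound in Theorem 8 and the error floors in Theorem 14 are new.

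## 3. Consistent Sampling

We start by showing that a single leading eigenspace determines the measure that generated it.

**Theorem 2** *Fix $k\ge1$. Along an admissible sequence, $\Delta_k(S)\to0$ if and only if $\nu_S\to\mu$.*

**Proof** Write $P=P_{S,k}$. The nonzero eigenvalues of $(\mathbf K-\widetilde{\mathbf K}_{S,k})/n$ are those of $(I-P)\Sigma_{\mu_n}(I-P)$. The Frobenius distance to the operators of rank at most $k$ is 1-Lipschitz, and for $\Sigma_{\nu_S}$ it equals $\|(I-P)\Sigma_{\nu_S}(I-P)\|_F$. Thus $\Delta_k(S)\le2\|\Sigma_{\mu_n}-\Sigma_{\nu_S}\|_F$, which proves sufficiency.

Suppose $\Delta_k(S)\to0$. The eigenvalues $\gamma_j$ of $(I-P)\Sigma_{\mu_n}(I-P)$ satisfy $\lambda_{j+k}\le\gamma_j\le\lambda_j$ and $\sum_j(\gamma_j^2-\lambda_{j+k}^2)\to0$. So $\gamma_j-\lambda_{j+k}\to0$ for each $j$, and by (1) the sum of these differences tends to zero. Therefore
$$\operatorname{tr}(P\Sigma_\mu)\to\kappa_1+\dots+\kappa_k,$$
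where $\kappa_1\ge\kappa_2\ge\cdots$ are the eigenvalues of $\Sigma_\mu$. They are all positive, since a nonzero entire function has a $\mu$-null zero set. In an eigenbasis of $\Sigma_\mu$,
$$\sum_{j\le k}\kappa_j-\operatorname{tr}(P\Sigma_\mu)=\sum_j(\kappa_j-\kappa_k)(1_{j\le k}-P_{jj}),$$
and every term on the right is nonnegative. Hence $\sum_{j:\kappa_j<\kappa_k}P_{jj}\to0$, so the sequence $P$ is relatively compact in norm.

Take any subsequence along which $P$ converges and $\nu_S\to\nu$. The range $V$ of the limiting projector is spanned by $k$ leading eigenvectors of $\Sigma_\mu$. It is also invariant under $\Sigma_\nu$, because $P$ commutes with $\Sigma_{\nu_S}$. Simultaneous diagonalization gives a basis $f_1,\dots,f_k$ of $V$ with $\Sigma_\nu f_i=c_i\Sigma_\mu f_i$, that is,
$$\int e^{\langle x,z\rangle}w(x)^2f_i(x)\,d(\nu-c_i\mu)(x)=0\quad\text{for all }z.$$
By uniqueness of the Laplace transform, $\nu=c_i\mu$ outside the zero set of $f_i$. These zero sets are $\mu$-null, so all the $c_i$ equal one number $c$. Consequently $f\cdot(\nu-c\mu)=0$ for every $f\in V$.

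Choose $f\in V$ to be a top eigenvector of $\Sigma_\mu$. Then $\psi=wf$ is a top eigenfunction of the integral operator with strictly positive kernel $K$ on $L^2(\mu)$. It has constant sign almost everywhere, since otherwise $|\psi|$ would have a larger Rayleigh quotient. The eigenvalue equation then shows that $\psi$ has no real zero. Thus $\nu=c\mu$, and $c=1$. ∎

## 4. Near-Optimal Sampling

We now determine where the landmarks must lie if the untruncated error is close to the best possible.

### 4.1 Leverage Scores

For a landmark set $S$, let $B=\sum_{y\in S}\phi(y)\phi(y)^\top$. Let $u_1,\dots,u_l$ be an orthonormal basis of $\mathcal E_S$ of eigenvectors of $B$, with eigenvalues $\beta_1\ge\dots\ge\beta_l>0$. These are also the eigenvalues of $\mathbf W$. The next estimate does not depend on the separation of the landmarks.

**Lemma 3** *For every coordinate $a$, $\|\partial_au_j\|^2\le j-1+R^2$. For each polynomial $g$ there is a constant $C_g$, independent of $S$, such that $\|gf\|\le C_g\,l^{\deg g}\|f\|$ for all $f\in\mathcal E_S$.*

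**Proof** Let $A$ be the restriction of $\partial_a$ to $\mathcal E_S$, so that $A\phi(y)=y_a\phi(y)$. Then $AB$ is symmetric and lies between $-RB$ and $RB$. Thus $J=B^{-1/2}AB^{1/2}$ is symmetric with norm at most $R$. In the basis $(u_j)$ we have $A_{ij}=\sqrt{\beta_i/\beta_j}\,J_{ij}$, so
$$A_{ji}^2\le J_{ij}^2\le A_{ij}^2\qquad(i\le j).$$
Since $A^*f=P_S(z_af)$, we have $\|A^*u_i\|^2\le\|Au_i\|^2+1$. Summing over $i<j$ gives
$$\sum_{i<j}\sum_{t\ge j}(A_{it}^2-A_{ti}^2)\le j-1.$$
All terms are nonnegative. Keeping those with $t=j$ yields
$$\sum_iA_{ij}^2\le j-1+\sum_iJ_{ij}^2\le j-1+R^2.$$

In particular $\|A\|_2\le\|A\|_F\le2Rl$. The commutation relations give $\|z^\alpha f\|^2=\sum_{\alpha'\le\alpha}c_{\alpha\alpha'}\|\partial^{\alpha'}f\|^2$ with universal coefficients. As $\mathcal E_S$ is invariant under differentiation, the second claim follows. ∎

A subspace $U\subset\mathbb R^n$ with orthogonal projector $\Pi_U$ has *leverage distribution* $\rho_U=(\dim U)^{-1}\sum_i(\Pi_U)_{ii}\delta_{x_i}$. We write $\rho_r$ when $U$ is spanned by $r$ leading eigenvectors of $\mathbf K$. If $\dim U=r\le t=\dim V$ and $\|(I-\Pi_V)\Pi_U\|_2\le\delta$, then
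$$|\rho_U(g)-\rho_V(g)|\le3\|g\|_\Omega\sqrt{1-r/t+\delta^2}.\tag{2}$$
Indeed, $\Pi_U-\Pi_V$ has rank at most $2t$ and squared Frobenius norm at most $t-r+2r\delta^2$, while $\|\Pi_U/r-\Pi_U/t\|_*=1-r/t$.

The following theorem holds for arbitrary data in $\Omega$.

**Theorem 4** *Let $g$ be a polynomial with $\|g\|_\Omega\le1$. There is a constant $C=C(g,R)$ such that, for every landmark set $S$ of size $2\le l\le n$ and every $1\le r\le l$,*
$$\|\mathbf K-\widetilde{\mathbf K}_S\|_2\le l^{-C}n\lambda_r\quad\Longrightarrow\quad|\nu_S(g)-\rho_r(g)|^2\le C\,\frac{(l-r+1)\log l}{l}.$$

**Proof** Let $h=1+\eta g$ with $|\eta|\le1/2$. By Lemma 3 there is $L=l^{O(1)}\ge2$, independent of $\eta$, with $\|hf\|\le L\|f\|$ on $\mathcal E_S$. Put $\theta=\lambda_r/(2l)$ and $\tau=\theta/(lL)^2$. For $C$ large enough, the hypothesis gives $\|\mathbf K-\widetilde{\mathbf K}_S\|_2\le n\tau$. Equivalently,
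$$|Xf|^2\le\tau\|f\|^2\quad\text{whenever $f$ vanishes on }S.\tag{3}$$

Choose an orthonormal basis $e_1,\dots,e_l$ of $\mathcal E_S$ such that the vectors $Xe_j$ are orthogonal and $\gamma_j=|Xe_j|^2$ is nonincreasing. The $\gamma_j$ are the leading eigenvalues of $\widetilde{\mathbf K}_S/n$. Let $t$ count those that are at least $\theta$. By Weyl's inequality, $r\le t\le l$. Let $V$ be the span of the vectors $v_j=Xe_j/\sqrt{\gamma_j}$, $j\le t$.

We have $\|(I-\Pi_V)\mathbf K/n\|_2\le\theta+\tau\le\lambda_r/l$. So (2) applies to the leading $r$-dimensional eigenspace of $\mathbf K$ with $\delta=1/l$, and gives
$$|\rho_r(g)-\rho_V(g)|^2\le9(l-r+1)/l.$$
It remains to bound $\xi=\nu_S(g)-\rho_V(g)$.

Define $M:\mathcal E_S\to\mathcal E_S$ by $Mf=P_S(hf)$. Evaluation on $S$ is an isomorphism from $\mathcal E_S$ to $\mathbb R^S$, and $Mf=hf$ on $S$. Hence $\det M=\prod_{y\in S}h(y)$. Put $H=\operatorname{diag}(h(x_i))$. Applying (3) to $he_j-Me_j$ gives $|XMe_j|\le|HXe_j|+L\sqrt\tau$.

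The $e_j$ are orthogonal for the quadratic form $|Xf|^2+\tau\|f\|^2$. Hadamard's inequality for this form yields
$$\prod_{y\in S}h(y)^2\le\prod_{j=1}^l\frac{(|HXe_j|+L\sqrt\tau)^2+L^2\tau}{\gamma_j+\tau}.$$
Each factor with $j>t$ is at most $3L^2$. Each factor with $j\le t$ is at most $(|Hv_j|+1/l)^2+l^{-2}\le|Hv_j|^2+5/l$. Moreover, $\sum_{j\le t}|Hv_j|^2=t\rho_V(h^2)$.

Take logarithms, using $\log x\le x-1$ on the right and $\log(1+x)\ge x-x^2$ for $|x|\le1/2$ on the left:
$$l\big(2\eta\nu_S(g)-2\eta^2\big)\le t\big(2\eta\rho_V(g)+\eta^2\big)+5+(l-t)\log(3L^2).$$
Therefore
$$2\eta\xi-3\eta^2\le\frac{5+(l-r)\big(1+\log(3L^2)\big)}{l}.$$
Since $|\xi|\le2$, we may take $\eta=\xi/4$. The left side is then $5\xi^2/16$. ∎

### 4.2 Equilibrium Measure

From now on, $m$ is the least integer with $N_m>l$, so that $m\sim(d!\,l)^{1/d}$. Put $\zeta=R^{6m}/(3m)!$. For a set $S$ of data points, let $|f|_S^2=n^{-1}\sum_{x_i\notin S}w(x_i)^2f(x_i)^2$. Thus $|f|_\emptyset=|Xf|$.

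**Lemma 5** *The following hold eventually along an admissible sequence.*

*(a) Uniformly over $|S|\le l$, $p\in\mathcal P_{3m}$ and $f\in\mathcal F$,*
$$\|p\|_\Omega\le e^{o(m)}|p|_S,\qquad\|f\|_\Omega^2\le e^{o(m)}\big(|f|_S^2+\zeta\|f\|^2\big).$$

*(b) For $j\le3m$ and $p\in\mathcal P_j$, $\|p\|^2\le e^{O(m)}j!\,|Xp|^2$. Moreover,*
$$|\log(m!\,\lambda_{l+1})|=O(m),\qquad\zeta\le e^{-m}\lambda_{2l},\qquad\|\mathbf K-\mathbf K_l\|_*=O(ln\lambda_{l+1}).$$

*(c) If $s\ge1$ is an integer and $r=l+1-s(3m)^{d-1}\ge1$, then $\lambda_r\ge s!\,\lambda_{l+1}/(2R^{2s})$.*

**Proof** (a) Let $\mathsf T_j$ be the Chebyshev polynomial of degree $j$. The Remez inequality of Brudnyi and Ganzburg (1973) states that, if $E\subset\Omega$ has relative volume at least $1-\delta$, then
$$\|p\|_\Omega\le\mathsf T_j\Big(\frac{1+\delta^{1/d}}{1-\delta^{1/d}}\Big)\|p\|_E\qquad(p\in\mathcal P_j).$$
So for each $\eta>0$ there is $\delta'>0$ such that $\{|p|>e^{-\eta m}\|p\|_\Omega\}$ has $\mu$-measure at least $\delta'$ for every nonzero $p\in\mathcal P_{3m}$. This set is a disjoint union of two polynomial positivity sets, and $N_{3m}=O(l)=o(n)$. By typicality, it eventually contains at least $\delta'n/2$ data points outside $S$. Since $w$ is bounded below on $\Omega$, the first bound follows. For the second, note that the part of $f$ of degree at least $3m$ has square at most $e^{R^2}\zeta\|f\|^2$ on $\Omega$.

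(b) Since $\Omega$ contains a cube, a Chebyshev expansion on that cube bounds the sum of the absolute coefficients of $p$ by $e^{O(m)}\|p\|_\Omega$. With (a), this gives the first claim, and hence $\lambda_{N_j}\ge e^{-O(m)}/j!$. Taking $j=m$ and using (1) gives the estimate of $\lambda_{l+1}$. Taking $j=2m$, for which $N_{2m}\ge2N_m-1>2l$, gives that of $\zeta$. Finally, (1) gives $\sum_{i>l}\lambda_i\le N_{3m}\lambda_{l+1}+\zeta$.

(c) Split the expansion of $\mathbf K/n$ from Section 2.1 into three parts, and let $D$ be the diagonal matrix of first coordinates of the data. The terms with $\alpha_1\ge s$ sum to at most $D^s(\mathbf K/n)D^s/s!$ in the semidefinite order, because $\alpha_1!\ge s!(\alpha_1-s)!$. Among the others, those with $|\alpha|\ge3m$ have trace at most $\zeta$. At most $s(3m)^{d-1}$ terms remain. Weyl's inequality gives $\lambda_{l+1}\le R^{2s}\lambda_r/s!+\zeta$, and $\zeta\le\lambda_{l+1}/2$. ∎

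**Lemma 6** *Along an admissible sequence, $\rho_l\to\omega$.*

**Proof** Let $j=\lfloor m-m/\sqrt{\log m}\rfloor$ and $N=N_j$, so that $N\le l$ and $N/l\to1$. Let $U=X\mathcal P_j$, and let $V$ be the leading $l$-dimensional eigenspace of $\mathbf K$. By Lemma 5(b), $\dim U=N$ and, for $p\in\mathcal P_j$,
$$|(I-\Pi_V)Xp|^2\le\lambda_{l+1}\|p\|^2\le e^{O(m)}\frac{j!}{m!}|Xp|^2=o(1)|Xp|^2.$$
By (2), it suffices to prove $\rho_U\to\omega$.

Let $Y$ have columns $Xz^\alpha$, $|\alpha|\le j$. Draw a set $T$ of $N$ data points with probability $\det(Y_T)^2/\det(Y^\top Y)$, where $Y_T$ consists of the corresponding rows. The inclusion probabilities of this determinantal distribution are $(\Pi_U)_{ii}$, so $\mathbb E\nu_T=\rho_U$.

If $T_*$ attains $\mathrm{VDM}_j$, then Lemma 5(a) gives $\sum_{y\in T_*}p(y)^2\le e^{o(m)}|Xp|^2$ on $\mathcal P_j$. Comparing determinants, $\det(Y^\top Y)\ge e^{-o(mN)}\mathrm{VDM}_j^2$. Also $\det(Y_T)^2\le n^{-N}\mathrm{VDM}(T)^2$, and there are at most $n^N$ sets $T$. For each $\eta>0$, therefore,
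$$\Pr\big[\mathrm{VDM}(T)\le e^{-\eta mN}\mathrm{VDM}_j\big]\le e^{-2\eta mN+o(mN)}\to0.$$
Theorem 1 gives $\nu_T\to\omega$ in probability, and so $\rho_U\to\omega$. ∎

**Theorem 7** *If, along an admissible sequence, $\|\mathbf K-\widetilde{\mathbf K}_S\|_2\le e^{o(l^{1/d})}\|\mathbf K-\mathbf K_l\|_*$, then $\nu_S\to\omega$.*

**Proof** By Lemma 5(b), $\|\mathbf K-\widetilde{\mathbf K}_S\|_2\le e^{\varepsilon m}n\lambda_{l+1}$ for a sequence $\varepsilon\to0$. We may assume $\varepsilon\ge1/\log m$. Apply Lemma 5(c) with $s=\lceil2\varepsilon m/\log m\rceil$. Since $\log s\sim\log m$, we have $\log(s!/(2R^{2s}))=(2+o(1))\varepsilon m$. Hence
$$\|\mathbf K-\widetilde{\mathbf K}_S\|_2\le e^{-(1+o(1))\varepsilon m}n\lambda_r,\qquad\frac{(l-r+1)\log l}{l}=O(\varepsilon).$$
The exponential factor is eventually below every fixed power of $1/l$. Theorem 4 gives $\nu_S(g)-\rho_r(g)\to0$ for every polynomial $g$. Lemma 6, with $r$ in place of $l$, completes the proof. ∎

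### 4.3 Lower Bound

The two necessary conditions are incompatible unless $\mu=\omega$.

**Theorem 8** *Assume $\mu\ne\omega$ and fix $k\ge1$. There is $c>0$ such that, for every typical data set, every $l$ with $1/c\le l\le cn$, and every $S\subset\Omega$ of size $l$, at least one of the following holds:*
$$\|\mathbf K-\widetilde{\mathbf K}_{S,k}\|_F\ge\|\mathbf K-\mathbf K_k\|_F+cn,$$
$$\|\mathbf K-\widetilde{\mathbf K}_S\|_2\ge\exp(cl^{1/d})\,\|\mathbf K-\mathbf K_l\|_*.$$

**Proof** Otherwise, counterexamples for values $c\to0$ form an admissible sequence. Along it, Theorem 2 gives $\nu_S\to\mu$ and Theorem 7 gives $\nu_S\to\omega$. ∎

The second inequality implies the same ratio in each of the three norms. Uniform sampling has $\nu_S\to\mu$, so it satisfies the second inequality with probability tending to one. The next example shows that the exponent cannot be increased.

**Proposition 9** *Let $\Omega$ be a box and $\mu$ a product measure. Along every admissible sequence there are sets $S\subset\Omega$ of size $l$ with $\Delta_k(S)\to0$ for every $k$ and*
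$$\|\mathbf K-\widetilde{\mathbf K}_S\|_*\le\exp(O(l^{1/d}))\,\|\mathbf K-\mathbf K_l\|_2.$$
*For $d=1$, uniformly sampled columns have these properties, with convergence in probability.*

**Proof** For each coordinate $a$, take distinct points $t_{a,0},t_{a,1},\dots$ equidistributed for the $a$th factor of $\mu$. Let $S$ consist of the points $t_\alpha=(t_{1,\alpha_1},\dots,t_{d,\alpha_d})$ with $|\alpha|<m$, and $l-N_{m-1}=o(l)$ other points. Up to an arbitrarily small fraction, this index set is a disjoint union of boundedly many boxes with sides proportional to $m$. Thus $\nu_S\to\mu$, and Theorem 2 applies.

Let $f$ vanish on $S$, with $\|f\|=1$. As $f$ is entire, it has a convergent Newton expansion
$$f(z)=\sum_\alpha f_\alpha\prod_a\prod_{i<\alpha_a}(z_a-t_{a,i}).$$
The divided difference $f_\alpha$ involves only the values at $t_{\alpha'}$ with $\alpha'\le\alpha$, so it vanishes for $|\alpha|<m$. For the other indices, Cauchy's estimate with radii $\sqrt{|\alpha|}$ gives
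$$|f_\alpha|\le\|\partial^\alpha f\|_\Omega/\alpha!\le e^{O(|\alpha|)}|\alpha|^{-|\alpha|/2}.$$
Summing and using Lemma 5(b), we obtain $\|f\|_\Omega^2\le e^{O(m)}/m!\le e^{O(m)}\lambda_{l+1}$. This bounds each diagonal entry $\|(I-P_S)\phi(x_i)\|^2$ of $\mathbf K-\widetilde{\mathbf K}_S$. When $d=1$, the error estimate applies to any $l$ distinct points. ∎

## 5. Adaptive Sampling

We now show that the standard adaptive schemes incur the first defect of Theorem 8. Each selects one column per iteration, and probabilities refer to its own randomness.

We will use the following observation. If an index $i$ is drawn with probability proportional to $q_i\ge0$, then $Y=q_i/(n^{-1}\sum_jq_j)$ satisfies $\mathbb E[1/Y]\le1$. For any fixed collection of such steps, successive conditioning and Markov's inequality give
$$\Pr\Big[\prod_jY_j\ge e^{-l}\Big]\ge1-e^{-l}.\tag{4}$$

### 5.1 Pivoting Methods

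*Incomplete Cholesky* (ICL) selects the largest diagonal entry of the current residual $\mathbf K-\widetilde{\mathbf K}_S$. *Randomly pivoted Cholesky* samples in proportion to this diagonal. The selected entries are called pivots, and their product is $\det\mathbf W$. *Adaptive-full* starts from an arbitrary column. It then samples each column of $\mathbf K$ in proportion to its squared distance from the span of those already chosen.

**Lemma 10** *If, along an admissible sequence, sets $S$ of $l$ data points satisfy $\det\mathbf W_S\ge e^{-o(lm)}\lambda_1\cdots\lambda_l$, then $\nu_S\to\omega$.*

**Proof** For $|T|\le2l$, Lemma 5(a) gives $\sum_{y\in T}\phi(y)\phi(y)^\top\preceq e^{o(m)}(\Sigma_{\mu_n}+\zeta I)$. Since $\zeta\le\lambda_{2l}$,
$$\det\mathbf W_T\le e^{o(lm)}\lambda_1\cdots\lambda_{|T|}.$$
Extend $S$ by $l'\le l$ steps of ICL. The product of the new pivots is then at most $e^{\varepsilon lm}\lambda_{l+1}\cdots\lambda_{l+l'}$, for a positive sequence $\varepsilon\to0$ independent of $l'$.

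Take $l'=\lceil\sqrt\varepsilon\,l\rceil$. Some new pivot, say the $j$th overall, is at most $e^{\sqrt\varepsilon m}\lambda_j$. It is the largest diagonal entry of the residual for the set $S'$ of the preceding $j-1$ points. Thus $\|\mathbf K-\widetilde{\mathbf K}_{S'}\|_2\le e^{\sqrt\varepsilon m}n\lambda_j$. Theorem 7 gives $\nu_{S'}\to\omega$, and $|S'\setminus S|=o(l)$. ∎

**Theorem 11** *For ICL, randomly pivoted Cholesky and adaptive-full, $\nu_S\to\omega$ in probability along every admissible sequence.*

**Proof** Before step $j$, the approximation has rank $j-1$, so the residual diagonal has mean at least $\lambda_j$. For ICL this gives $\det\mathbf W\ge\lambda_1\cdots\lambda_l$. For random pivoting, (4) gives the same bound up to a factor $e^{-l}$.

After its first step, adaptive-full is randomly pivoted Cholesky applied to $\mathbf G=\mathbf K^2/n$, whose eigenvalues are $n\lambda_j^2$. The first pivot is at least $e^{-4R^2}$. Hence, with probability at least $1-e^{-l}$,
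$$\det\mathbf G_{SS}\ge e^{-4R^2-l}(\lambda_1\cdots\lambda_l)^2.$$
Since $\mathbf G_{ij}=\langle\phi(x_i),\Sigma_{\mu_n}\phi(x_j)\rangle$, interlacing gives $\det\mathbf G_{SS}\le\lambda_1\cdots\lambda_l\det\mathbf W$. Lemma 10 therefore applies in all three cases. ∎

### 5.2 Adaptive-Partial Sampling

Given $j$ selected columns, adaptive-partial samples an unselected index in proportion to the squared norm of its row in $\mathbf C-\mathbf C\mathbf W_{k'}^+\mathbf W$ (Kumar et al., 2012, Figure 4). The inner rank $k'$ is either fixed or, as in their experiments, equal to $\lfloor j/2\rfloor$. We allow the first $k'+1$ columns, respectively the first two, to be arbitrary.

In the notation of Section 4.1, applied to the current set $S$, the weight of a point $x$ and the normalizing constant are
$$q(x)=\sum_{i>k'}\beta_i\langle u_i,\phi(x)\rangle^2,\qquad Z=\frac1n\sum_{x_i\notin S}q(x_i)\ge\beta_{k'+1}|u_{k'+1}|_S^2.\tag{5}$$
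When $k'$ grows, we need a lower bound on the size of $u_{k'+1}$ on $\Omega$.

**Lemma 12** *Let $\Omega=[-b,b]$. Uniformly for $1\le r\le l/2$, every unit $f\in\mathcal F$ with $\|f'\|^2\le r+R^2$ satisfies $\|f\|_\Omega^2\ge e^{-o(l)}\lambda_{r+1}$.*

**Proof** Put
$$\chi_i=\frac{(b/2)^i}{\sqrt{i!}},\qquad h_{i,t}=\frac{b^t(i+t)^{t/2}}{t!},\qquad H_i=\sum_{t\ge0}h_{i,t}\le e^{b\sqrt{2i}}+O(1).$$
Every unit $f=\sum a_jz^j/\sqrt{j!}$ has $\|f^{(i)}\|_\Omega\le\sqrt{i!}\,H_i$. By interpolation at Chebyshev nodes, it is within $2\chi_iH_i$ of $\mathcal P_{i-1}$ on $\Omega$. This has two consequences. First, $\lambda_{r+1}\le(2\chi_rH_r)^2$. Second, the coefficients of the expansion $f=\sum c_i\mathsf T_i(z/b)$ satisfy $|c_i|\le4\chi_iH_i$. They also satisfy $|c_i|\le2\|f\|_\Omega$.

The roots of $\mathsf T_{j+t}(z/b)$ lie in $\Omega$, so its coefficient of $z^j$ has modulus at most $(2/b)^{j+t}\binom{j+t}{t}b^t$. Therefore
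$$|a_j|\le\sum_{t\ge0}h_{j,t}\,|c_{j+t}|/\chi_{j+t}.$$

Let $r_1=\lceil r+R^2\rceil$. Since $\sum ja_j^2\le r_1$, some $j\le r_1$ has $|a_j|\ge1/(r_1+1)$. For this $j$, for $t>l^{2/3}$ and for large $l$, we have $h_{j,t}\le(O(l^{-1/6}))^t$ and $H_{j+t}\le e^t$. These terms contribute $o(1/l)$ to the sum. The remaining terms give
$$\frac1{2(r_1+1)}\le\frac{2H_j\|f\|_\Omega}{\min\{\chi_i:i\le r_1+l^{2/3}\}}.$$
As $\chi_{i+1}/\chi_i=b/(2\sqrt{i+1})$, the minimum is at least $e^{-o(l)}\chi_r$. Combining this with the bound on $\lambda_{r+1}$ proves the lemma. ∎

**Theorem 13** *Run adaptive-partial along an admissible sequence.*

*(a) If $k'\ge1$ is fixed, there is $c>0$ such that $\nu_S$ has distance at least $c$ from $\mu$ with probability tending to one.*

*(b) If $d=1$ and $k'=\lfloor j/2\rfloor$, there are subsets $T\subset S$ of size $\lfloor l/2\rfloor$ with $\nu_T\to\omega$ in probability.*

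**Proof** (a) We first show that every current set $S$ satisfies
$$\sum_{i>k'}\beta_i=O(\beta_{k'+1}).\tag{6}$$
For each coordinate $a$, choose a polynomial $p_a(z_a)$ of degree at most $k'$ and unit norm, orthogonal to $u_1,\dots,u_{k'}$. Then $\sum_{y\in S}p_a(y_a)^2=O(\beta_{k'+1})$. Project its complex roots onto $[-R,R]$, and pad with zeros to obtain $k'$ nodes $t_{a,i}$. Comparing factors gives $\prod_i|t-t_{a,i}|=O(|p_a(t)|)$ on $[-R,R]$.

Tensor Hermite interpolation at these nodes therefore approximates each unit $f\in\mathcal F$ at $x\in\Omega$ with error $O(\sum_a|p_a(x_a)|)$. The interpolant depends on $(k')^d$ bounded linear functionals of $f$. So there is a subspace of dimension at most $(k')^d$ whose distance from each $\phi(x)$ is $O(\sum_a|p_a(x_a)|)$. Summing squares over $S$ gives $\sum_{i>(k')^d}\beta_i=O(\beta_{k'+1})$, and (6) follows.

By Lemma 3, $u_{k'+1}$ lies in the set of unit vectors with $\|\partial_au\|^2\le k'+R^2$ for all $a$. This set is compact in $\mathcal F$, so $\langle u,\Sigma_\mu u\rangle$ has a positive minimum on it. Since $\mu_n\to\mu$ and $l=o(n)$, the quantity $|u_{k'+1}|_S^2$ is eventually bounded below too. By (5) and (6), $q/Z=\langle\phi,Q\phi\rangle$ for some $Q\succeq0$ whose trace is at most a constant $A$.

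The conditional law of each new landmark is thus within $o(1)$, uniformly in the past, of the convex set
$$\mathcal D=\{\langle\phi,Q\phi\rangle\,\mu:\ Q\succeq0,\ \operatorname{tr}Q\le A\}.$$
Azuma's inequality, applied to finitely many test functions at a time, shows that the distance from $\nu_S$ to $\mathcal D$ tends to zero in probability.

The set $\mathcal D$ is compact, by weak-star compactness of bounded sets of trace-class operators. Each function $\langle\phi(x),Q\phi(x)\rangle$ is real analytic on $\mathbb R^d$. It tends to zero at infinity, because $\phi(x)\to0$ weakly and $Q$ is compact. It therefore cannot equal one on $\Omega$, and $\mu\notin\mathcal D$.

(b) Translate $\Omega$ to $[-b,b]$, and note that $m=l$. Let $B_j$ be the operator $B$ after $j$ selections, and let $\pi_r$ denote the product of the $r$ largest eigenvalues. Consider the step with $j=2r$. Let $P$ project onto $u_1,\dots,u_r$, let $x$ be the next landmark, and put $Y_r=q(x)/Z$.

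Lemmas 3, 12 and 5 give $|u_{r+1}|_S^2\ge e^{-o(l)}\lambda_{r+1}$, uniformly in $r$ and in the past. Also $q(x)\le\beta_{r+1}\|(I-P)\phi(x)\|^2$. With (5), this yields
$$\|(I-P)\phi(x)\|^2\ge e^{-o(l)}Y_r\lambda_{r+1}.$$
Since $B_{2r+2}\succeq PB_{2r}P+\phi(x)\phi(x)^\top$, computing a Gram determinant gives
$$\pi_{r+1}(B_{2r+2})\ge\pi_r(B_{2r})\,\|(I-P)\phi(x)\|^2.$$

Put $l'=\lfloor l/2\rfloor$. Starting from $\pi_1(B_2)\ge1\ge\lambda_1$ and using (4), we obtain, with probability at least $1-e^{-l}$,
$$\sum_{T\subset S,\ |T|=l'}\det\mathbf W_T\ge\pi_{l'}(\mathbf W)\ge e^{-o(l^2)}\lambda_1\cdots\lambda_{l'}.$$
There are at most $2^l$ terms. Lemma 10, with $l'$ in place of $l$, applies to the set $T$ giving the largest one. ∎

### 5.3 Relative Accuracy

We finish by translating these limits into errors. The ratio below is the relative accuracy of Kumar et al. (2012), without their factor of 100.

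**Theorem 14** *Fix $k\ge1$ and an admissible sequence. There is $c>0$ such that $\Pr[\Delta_k(S)\ge c]\to1$ for each of the following:*

*(i) ICL, randomly pivoted Cholesky and adaptive-full, if $\mu\ne\omega$;*

*(ii) adaptive-partial with fixed $k'$;*

*(iii) adaptive-partial with $k'=\lfloor j/2\rfloor$, if $d=1$ and $\mu$ has a bounded density.*

*For the methods in (i), and for that in (iii) when $d=1$, every $\Omega$ and $\varepsilon>0$ admit a density, bounded above and below, for which*
$$\Pr\left[\frac{\|\mathbf K-\mathbf K_k\|_F}{\|\mathbf K-\widetilde{\mathbf K}_{S,k}\|_F}\le\varepsilon\right]\to1.$$
*Under uniform sampling, the same ratio tends to one in probability.*

**Proof** In cases (i) and (iii), Theorems 11 and 13 show that $\nu_S$ approaches the compact set $\mathcal M$ of probability measures $\nu\ge\omega/2$. In case (i) its limit is $\omega\ne\mu$. In case (iii), $\mu\notin\mathcal M$ because the arcsine density is unbounded. Together with Theorem 13(a), this shows that $\nu_S$ stays a positive distance from $\mu$ in all three cases. Theorem 2 gives the first claim. It also gives the last, since $\|\mathbf K-\mathbf K_k\|_F/n$ has a positive limit.

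For the remaining claim, fix $x_0\in\Omega$ and let $\kappa>0$ be the $k$th eigenvalue of $\Sigma_\omega$. Define
$$\delta=\min\{\|\phi(x_0)-\Sigma_\nu f\|:\ \nu\in\mathcal M,\ \|f\|\le3/\kappa\}.$$
The minimum exists because $\Sigma_\nu$ is compact and depends continuously on $\nu$. It does not depend on $\mu$. If it were zero, uniqueness of the Laplace transform would give $w^2f\nu=w(x_0)\delta_{x_0}$. Then $f$ would vanish $\omega$-almost everywhere, and hence identically, which is impossible. So $\delta>0$.

With probability tending to one, the $k$th eigenvalue of $\Sigma_{\nu_S}$ is at least $\kappa/3$. In that event $P_{S,k}\phi(x_0)=\Sigma_{\nu_S}f$ for some $\|f\|\le3/\kappa$. Therefore $\|(I-P_{S,k})\phi(x_0)\|\ge\delta-o(1)$ in probability.

Choose a density, bounded above and below, so concentrated near $x_0$ that $\|\Sigma_\mu-\phi(x_0)\phi(x_0)^\top\|_F\le\eta$. Then
$$\|\mathbf K-\mathbf K_k\|_F\le(\eta+o(1))n,\qquad\|\mathbf K-\widetilde{\mathbf K}_{S,k}\|_F\ge(\delta^2-\eta-o(1))n.$$
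Taking $\eta$ small completes the proof. ∎

## 6. Conclusion

For the Gaussian kernel and the data model considered here, the rank-$k$ Nyström method asks two things of its landmarks. They must follow the data distribution for the truncation of $\mathbf W$ to select the right subspace. They must follow the equilibrium measure for their span to be nearly optimal. When these measures differ, no sampling method can do both, and the adaptive methods analyzed above give up convergence. Truncating $\widetilde{\mathbf K}_S$ instead of $\mathbf W$ removes the first requirement.

The results are asymptotic and their constants are not explicit. They identify a mechanism consistent with the reversal in the experiments of Kumar et al., without predicting its size on those data sets. Adaptive-partial with a growing inner rank remains open in dimensions $d\ge2$.
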